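\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\bra{\langle}
\def\ket{\rangle}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\mU{{\mathbb U}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\bC{{\mathbf C}}
\def\bD{{\mathbf D}}
\def\bE{{\mathbf E}}
\def\bI{{\mathbf I}}
\def\fM{{\mathfrak M}}

\begin{document}

\begin{frontmatter}

\title{\bf A short proof of the first order optimality equations for
coherent quantum LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the time-invariant, infinite-horizon coherent quantum
Linear Quadratic Gaussian problem. A theorem of Vladimirov and Petersen
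characterizes the critical points of the cost, among stabilizing physically
realizable linear controllers of the same order as the plant, by two matrix
equations. We prove this theorem, in both directions and under its original
assumptions, by differentiating only a quadratic polynomial. The cost differs
from this polynomial by a term which is bilinear in the increments of the two
closed-loop Gramians, and the equations are read off from the coefficients.
The quasi-separation of the gain equations and an exact formula for the cost
increment from a critical point follow from the same identity.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In coherent feedback, a quantum plant is regulated by a second quantum system,
and no measurement takes place in the loop. A linear controller of this kind
has to be an open quantum harmonic oscillator. Its state-space matrices are
therefore tied together by algebraic relations, known as the physical
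realizability (PR) conditions \cite{JNP}. The Coherent Quantum Linear Quadratic
Gaussian (CQLQG) problem of Nurdin, James and Petersen \cite{NJP} asks for a
stabilizing PR controller with the least steady-state mean square cost.

Vladimirov and Petersen \cite{VP} parameterized the PR controllers by a
symmetric matrix $R$ and a gain matrix $b$, and characterized the critical
points of the cost by two matrix equations \cite[Theorem~1]{VP}. Their proof
computes three successive gradients: with respect to the closed-loop matrices,
the controller matrices, and $(R,b)$. A more direct version, due to Sichani,
Vladimirov and Petersen \cite[Appendix~A]{SVP}, takes the first variation of
the cost in each parameter in turn. For the related filtering problem, the PR
conditions have been treated by Lagrange multipliers \cite{VPfilter}. All these
arguments rest on linearizing a Lyapunov equation and transferring the result
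to the PR controllers by a chain rule or a multiplier rule. The transverse
Hamiltonian method \cite{V} also accommodates nonlinear perturbations, at the
price of working with quantum stochastic flows.

The present paper replaces the variational calculation by an exact identity.
Freezing the Gramians at a given stabilizing controller yields a function $L$
whose difference from the cost factors through the product of the two Gramian
increments. This difference is of second order, and block multiplication gives
\[
    L = {\rm const} + 2\bra \Phi, J_0RJ_0\ket + \bra b, \fM(b)+2N\ket ,
\]
where $J_0$ is the commutation matrix of the controller, and the matrices
$\Phi$, $N$ and the linear operator $\fM$ are those which appear in the
theorem. The theorem then says that this polynomial is stationary. No Lyapunov
equation is linearized, no intermediate gradient is formed, and neither a chain
rule nor a multiplier rule is needed. The whole argument consists of
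Lemma~\ref{lem:cost} and the proof of Theorem~\ref{th:optimal}.

The ingredients have precedents. The function $L$ is the usual Lagrange
function of parametric linear quadratic control, a subject in which cost
increment formulas are also classical; see the survey \cite{MT}. An error term
which is bilinear in the primal and adjoint errors is the basis of adjoint
error correction \cite{PG}. Closest to our argument is \cite[Sections~7,
8]{VPdp}, where $L$ occurs as Pontryagin's control Hamiltonian for the
finite-horizon, time-varying CQLQG problem, and its affine dependence on $R$
and separate quadratic dependence on the gains are used. There, $L$ is linked
to the cost by dynamic programming, under a smoothness assumption on the
minimum cost function. Our contribution is to use an algebraic link in the
time-invariant problem, which turns the expansion of $L$ into a complete proof
of the theorem of \cite{VP}.

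Sections~\ref{sec:system}--\ref{sec:problem} recall the setting of \cite{VP}.
Section~\ref{sec:identity} gives the identity for the cost, and
Section~\ref{sec:optimal} proves the theorem. Two consequences, on
quasi-separation and on the second order behaviour of the cost, are recorded in
Sections~\ref{sec:separation} and \ref{sec:second}.

\section{Quantum plant and controller}\label{sec:system}

The plant and the controller have state vectors $x_t$ and $\xi_t$, each formed
by $n$ self-adjoint operators, and obey the quantum stochastic differential
equations
\begin{align*}
    \rd x_t &= Ax_t\rd t + B_1\rd w_t + B_2\rd\eta_t,
    &
    \rd y_t &= Cx_t\rd t + D\rd w_t,\\
    \rd \xi_t &= a\xi_t\rd t + b_1\rd\omega_t + b_2\rd y_t,
    &
    \rd \eta_t &= c\xi_t\rd t + \rd\omega_t.
\end{align*}
The coefficients are constant real matrices, $y_t$ has dimension $p$, and
$w_t$, $\omega_t$ are independent quantum Wiener processes in the vacuum state,
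of dimensions $m_1$, $m_2$, with Ito matrices $I+iJ_1/2$, $I+iJ_2/2$. The
numbers $n$, $m_1$, $m_2$ are even. The matrices $J_1$, $J_2$ and the
commutation matrix $J_0$ of $\xi_t$ are real and canonical, so that
\begin{equation}\label{JJ}
    J_k^{\rT} = -J_k = J_k^{-1},
    \qquad k=0,1,2.
\end{equation}
The output to be penalized is $\cZ_t := C_0x_t + D_0c\xi_t$, with given real
weights $C_0$, $D_0$. Put
\begin{gather*}
    b := \begin{bmatrix} b_1 & b_2\end{bmatrix},
    \qquad
    B := \begin{bmatrix} B_1 & B_2\end{bmatrix},\\
    \bC := \begin{bmatrix} 0\\ C\end{bmatrix},
    \qquad
    \bD := \begin{bmatrix} 0 & I_{m_2}\\ D & 0\end{bmatrix},
    \qquad
    \bI := \begin{bmatrix} I_{m_2}\\ 0\end{bmatrix},
\end{gather*}
where the last three matrices have $m_2+p$ rows. Stacking $x_t$, $\xi_t$ into
$\cX_t$ and $w_t$, $\omega_t$ into $\cW_t$ gives the closed-loop system
$\rd\cX_t = \cA\cX_t\rd t + \cB\rd\cW_t$, $\cZ_t=\cC\cX_t$, with
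\begin{equation}\label{ABC}
    \cA = \begin{bmatrix} A & B_2c\\ b\bC & a\end{bmatrix},
    \qquad
    \cB = \begin{bmatrix} B\\ b\bD\end{bmatrix},
    \qquad
    \cC = \begin{bmatrix} C_0 & D_0c\end{bmatrix}.
\end{equation}

We write $\mS_n$ for the space of real symmetric matrices of order $n$, and
$X_{jk}$ for the $(n\times n)$-blocks of a matrix $X$ of order $2n$. The inner
product $\bra X,Y\ket := {\rm Tr}(X^{\rT}Y)$ will be manipulated by the rules
\begin{equation}\label{rules}
    \bra X,Y\ket = \bra X^{\rT},Y^{\rT}\ket,
    \qquad
    \bra X,\alpha Y\beta\ket = \bra \alpha^{\rT}X\beta^{\rT},Y\ket.
\end{equation}

\section{Physical realizability}\label{sec:PR}

The PR conditions \cite{JNP,NJP} for the controller are
\[
    aJ_0 + J_0a^{\rT} + bJb^{\rT} = 0,
    \qquad
    b_1 = J_0c^{\rT}J_2,
\]
where $J := {\rm diag}(J_2, DJ_1D^{\rT})$ is antisymmetric. The first condition
says that $aJ_0 + bJb^{\rT}/2$ is symmetric. By (\ref{JJ}), the map
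$R\mapsto J_0RJ_0$ is a bijection of $\mS_n$, so the two conditions are
equivalent to
\begin{equation}\label{par}
    aJ_0 = J_0RJ_0 - bJb^{\rT}/2,
    \qquad
    c^{\rT} = J_0b\bI J_2,
\end{equation}
for a unique $R\in\mS_n$. This is the Hamiltonian parameterization
$a = J_0R + bJb^{\rT}J_0/2$, $c = J_2\bI^{\rT}b^{\rT}J_0$ of \cite{VP}. We
identify a PR controller with the pair
$u := (R,b)\in\mS_n\times\mR^{n\times(m_2+p)}$.

\section{Coherent quantum LQG control problem}\label{sec:problem}

Let $\mU$ be the open set of stabilizing PR controllers, that is, of those $u$
for which $\cA$ is Hurwitz. For $u\in\mU$, the closed-loop Gramians
$\cP,\cQ\in\mS_{2n}$ are the unique solutions of
\begin{equation}\label{PQ}
    \cA\cP + \cP\cA^{\rT} + \cB\cB^{\rT} = 0,
    \qquad
    \cA^{\rT}\cQ + \cQ\cA + \cC^{\rT}\cC = 0.
\end{equation}
These are nonsingular linear systems with coefficients polynomial in $u$. By
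Cramer's rule, $\cP$ and $\cQ$ are smooth on $\mU$. The CQLQG problem
\cite{NJP,VP} is to minimize the cost
\begin{equation}\label{E}
    E := \bra \cP, \cC^{\rT}\cC\ket
\end{equation}
over $\mU$. Physically, $E$ is the steady-state value of the quantum
expectation $\bE(\cZ_t^{\rT}\cZ_t)$. Since $\mU$ is open, every locally optimal
controller is a critical point of $E$.

\section{An identity for the LQG cost}\label{sec:identity}

The calligraphic matrices $\cA$, $\cB$, $\cC$, $\cP$, $\cQ$ vary with $u$. For
constant matrices $P,Q\in\mS_{2n}$, define a function of $u$ by
\begin{equation}\label{L}
    L := \bra P,\cC^{\rT}\cC\ket + \bra Q,\cB\cB^{\rT}\ket + 2\bra QP,\cA\ket.
\end{equation}

\begin{lemma}\label{lem:cost}
Suppose $\cA$ is Hurwitz. Then, for any $P,Q\in\mS_{2n}$,
\begin{equation}\label{EL}
    E - L = -2\bra (\cQ-Q)(\cP-P), \cA\ket.
\end{equation}
\end{lemma}

\begin{proof}
The inner products of the equations (\ref{PQ}) with $Q$ and $P$, respectively,
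give
\[
    \bra Q,\cB\cB^{\rT}\ket = -2\bra Q\cP,\cA\ket,
    \qquad
    \bra P,\cC^{\rT}\cC\ket = -2\bra \cQ P,\cA\ket.
\]
The second equality, with $\cP$ in place of $P$, reads
$E = -2\bra\cQ\cP,\cA\ket$. Hence
$E-L = -2\bra \cQ\cP - \cQ P - Q\cP + QP,\cA\ket$, which is (\ref{EL}).
\end{proof}

\section{Equations for the optimal controller}\label{sec:optimal}

Fix a controller $u_* = (R_*,b_*)\in\mU$. From now on, $P := \cP(u_*)$ and
$Q := \cQ(u_*)$ are its Gramians, and $H := QP$. Define a matrix $N$ and, for a
given $\Phi\in\mR^{n\times n}$, a linear operator $\fM$ by
\begin{align}
\label{N}
    N &:= H_{21}\bC^{\rT} + Q_{21}B\bD^{\rT}
        + J_0(H_{12}^{\rT}B_2 + P_{21}C_0^{\rT}D_0)J_2\bI^{\rT},\\
\label{M}
    \fM(b) &:= \Phi bJ + Q_{22}b\bD\bD^{\rT}
        + (J_0P_{22}J_0)\,b\,(\bI J_2D_0^{\rT}D_0J_2\bI^{\rT}).
\end{align}
The following statement is \cite[Theorem~1]{VP}.

\begin{theorem}\label{th:optimal}
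For the stabilizing PR controller $u_*$ to be a critical point of $E$, it is
necessary and sufficient that
\begin{equation}\label{opt}
    H_{22} = -\Phi J_0,
    \qquad
    \fM(b_*) + N = 0
\end{equation}
hold with some antisymmetric $\Phi\in\mR^{n\times n}$. For antisymmetric
$\Phi$, the operator $\fM$ is self-adjoint.
\end{theorem}

\begin{proof}
The first equation in (\ref{opt}) is equivalent to $\Phi = H_{22}J_0$, which we
take as the definition of $\Phi$. Both $\cP-P$ and $\cQ-Q$ are smooth and
vanish at $u_*$, so Lemma~\ref{lem:cost} gives $E-L = O(\|u-u_*\|^2)$. Thus
$u_*$ is critical for $E$ if and only if it is critical for $L$.

Let $\doteq$ denote equality up to a term independent of $u$. By (\ref{ABC}),
the three summands of $L$ are
\begin{align*}
    \bra P,\cC^{\rT}\cC\ket
    &\doteq
    \bra c^{\rT},\ 2P_{21}C_0^{\rT}D_0 + P_{22}c^{\rT}D_0^{\rT}D_0\ket,\\
    \bra Q,\cB\cB^{\rT}\ket
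    &\doteq
    \bra b,\ 2Q_{21}B\bD^{\rT} + Q_{22}b\bD\bD^{\rT}\ket,\\
    2\bra H,\cA\ket
    &\doteq
    \bra c^{\rT},2H_{12}^{\rT}B_2\ket + \bra b,2H_{21}\bC^{\rT}\ket
    + 2\bra H_{22},a\ket.
\end{align*}
We eliminate $c$ and $a$ by (\ref{par}). In view of (\ref{JJ}), (\ref{rules})
and $J^{\rT}=-J$,
\begin{gather*}
    \bra c^{\rT},X\ket
    = \bra J_0b\bI J_2,X\ket
    = \bra b,J_0XJ_2\bI^{\rT}\ket
    \quad\text{for all } X\in\mR^{n\times m_2},\\
    2\bra H_{22},a\ket
    = 2\bra\Phi,aJ_0\ket
    = 2\bra\Phi,J_0RJ_0\ket + \bra b,\Phi bJ\ket.
\end{gather*}
The summands therefore add up to
\begin{equation}\label{poly}
    L \doteq 2\bra\Phi,J_0RJ_0\ket + \bra b,\fM(b)+2N\ket.
\end{equation}

The first term is linear in $R$, and $J_0RJ_0$ ranges over $\mS_n$. Hence $L$
is stationary in $R$ exactly when $\Phi$ is orthogonal to $\mS_n$, that is,
antisymmetric. For antisymmetric $\Phi$, each term of (\ref{M}) has the form
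$\alpha b\beta$ with $\alpha$, $\beta$ both antisymmetric or both symmetric, so
$\fM$ is self-adjoint by (\ref{rules}). The gradient of (\ref{poly}) in $b$ is
then $2(\fM(b)+N)$, and its vanishing at $b_*$ is the second equation in
(\ref{opt}).
\end{proof}

As in \cite{VP}, no rank, minimality or invertibility assumption is imposed on
the system, its Gramians or $\fM$, and the plant need not be PR or stable.

\section{The quasi-separation principle}\label{sec:separation}

The three matrices which multiply $b$ from the right in (\ref{M}) are block
diagonal. Consequently,
$\fM(b) = \begin{bmatrix}\fM_1(b_1) & \fM_2(b_2)\end{bmatrix}$, where
\begin{align*}
    \fM_1(b_1) &:= \Phi b_1J_2 + Q_{22}b_1
        + J_0P_{22}J_0b_1J_2D_0^{\rT}D_0J_2,\\
    \fM_2(b_2) &:= \Phi b_2DJ_1D^{\rT} + Q_{22}b_2DD^{\rT}.
\end{align*}
The corresponding blocks of (\ref{N}) are
\begin{align*}
    N_1 &:= Q_{21}B_2 + J_0(H_{12}^{\rT}B_2 + P_{21}C_0^{\rT}D_0)J_2,\\
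    N_2 &:= H_{21}C^{\rT} + Q_{21}B_1D^{\rT}.
\end{align*}
Thus (\ref{poly}) is a sum of three functions, of $R$, $b_1$ and $b_2$
separately, and the equation $\fM(b)+N=0$ splits into $\fM_k(b_k)+N_k=0$,
$k=1,2$. This is the quasi-separation principle of \cite[Section~9]{VP}. The
two equations remain coupled through their coefficients, because $P$ and $Q$
depend on the whole controller $u_*$.

\section{Second order condition for optimality}\label{sec:second}

Only the order of the remainder (\ref{EL}) was used in
Theorem~\ref{th:optimal}. Retaining it gives an exact comparison between a
critical point and any other stabilizing PR controller.

\begin{corollary}\label{cor:increment}
Suppose $u_*\in\mU$ is a critical point of $E$, and $\Phi = H_{22}J_0$. Then,
for every $u=(R,b)\in\mU$,
\begin{equation}\label{increment}
    E(u)-E(u_*)
    = \bra b-b_*,\fM(b-b_*)\ket - 2\bra(\cQ-Q)(\cP-P),\cA\ket.
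\end{equation}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:optimal}, the first term in (\ref{poly}) is zero, $\fM$ is
self-adjoint, and $N=-\fM(b_*)$. Completing the square gives
$L(u)-L(u_*) = \bra b-b_*,\fM(b-b_*)\ket$. It remains to apply (\ref{EL}) at
$u$ and at $u_*$.
\end{proof}

Take $u = u_*+s(\rho,\beta)$ in (\ref{increment}), divide by $s^2$ and let
$s\to0$. With primes denoting derivatives in $s$ at zero, the result is
\[
    E''/2 = \bra\beta,\fM(\beta)\ket - 2\bra\cQ'\cP',\cA(u_*)\ket.
\]
At a local minimum, this quantity is nonnegative for all $\rho\in\mS_n$ and
$\beta\in\mR^{n\times(m_2+p)}$. The case $\beta=0$ is the necessary condition
with respect to $R$ considered in \cite[Section~10]{VP}. Second derivatives in
all the parameters are also used in \cite{SVP}, for stepsize selection.

\section{Conclusion}

Near any stabilizing PR controller, the CQLQG cost agrees to first order with
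an explicit quadratic polynomial of the controller parameters. The equations of
Vladimirov and Petersen express the stationarity of this polynomial, their
operator $\fM$ specifies its quadratic part, and quasi-separation reflects the
absence of cross terms in it. The equations characterize critical points. The
existence and uniqueness of their solutions, and the convergence of iterative
schemes for finding them, are separate questions which are not addressed here.

\end{document}
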